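# THE MUTUAL CORRELATED AGREEMENT THRESHOLD OF REED–SOLOMON CODES OVER LARGE FIELDS IS NP-HARD UNDER RANDOMIZED REDUCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a rational rate $\rho\in(0,1)$ and $0<\tau\le 1/6$. For a Reed–Solomon code of rate $\rho$ and length $n$, given by its field and evaluation points, it is NP-hard under randomized reductions to distinguish two cases at radius $1-\rho-n^{-\tau}$. In the first, some line has $2^{n^{\Omega(1)}}$ bad slopes for plain correlated agreement. In the second, every line has $O(n^{1+6\tau})$ bad slopes for mutual correlated agreement. So, unless the polynomial hierarchy collapses, no sound system of short, efficiently checkable certificates covers all safe codes. The same holds for worst-case list size. The main ingredient is a rigidity theorem for domains made of long blocks whose first power sums obey prescribed integer relations. If no nonzero relation has all coefficients in $\{0,\pm1\}$, a generic such domain has few bad slopes near capacity. Our codes use specially sampled domains in extension fields with $n^{O(1)}$-bit elements, and the result makes no claim about the smooth domains of the Proximity Prize.

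## 1. Introduction and main result

The Proximity Prize challenge [ABF26] concerns the threshold $\delta_C^*(\varepsilon^*)$ up to which a Reed–Solomon code $C$ has mutual correlated agreement (MCA) with error at most $\varepsilon^*$. Chojecki [Cho26] brackets this threshold by *certificates*. A locator-prefix list certifies that one radius is unsafe, a deep-regime, half-Johnson or half-distance bound certifies that another is safe, and the threshold is determined if the two meet [Cho26, Prop. 1.2]. The basic certificates on both sides apply to arbitrary evaluation sets. One may hope to add stronger ones until they meet for every code.

We show that this cannot be done unless the polynomial hierarchy collapses. The obstruction occurs at every rational rate, and it persists if the certified error may exceed the true error by a factor $2^{n^{\Omega(1)}}$.

Write $q=|\mathbb F|$, and let $\ell(C,\delta)$ be the largest number of codewords in a Hamming ball of relative radius $\delta$. A Subset Sum instance *of size $m$* has $m$ summands and a target, each of at most $m$ bits.

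**Theorem 1.1.** *Fix a rational $\rho\in(0,1)$. There are a constant $c$ and a randomized algorithm that takes a Subset Sum instance of size $m$ and an integer $n_0\ge cm^{18}$. In expected time $n_0^{O(1)}$ it outputs a code $C=\mathrm{RS}[\mathbb F,D,\rho n]$ of length $n\in[n_0,2n_0]$, with $\operatorname{char}\mathbb F>n$ and $\log q=n^{O(1)}$, such that:*

1. *If the instance is solvable, then for every $\delta\in[1-\rho-\frac1{cm^6},\,1-\rho)$,*
$$q\,\varepsilon_{\rm ca}(C,\delta)\ge 2^m\qquad\text{and}\qquad \ell(C,\delta)\ge2^m.$$
2. *If it is unsolvable, then with probability at least $0.99$, for every $\eta\in[n^{-1/6},1-\rho)$,*
$$q\,\varepsilon_{\rm mca}(C,1-\rho-\eta)\le \frac{6000\,n}{\eta^6}\qquad\text{and}\qquad \ell(C,1-\rho-\eta)\le\frac{6000\,n}{\eta^6}.$$

**Corollary 1.2** (hardness and certificates)**.** *Fix a rational $\rho\in(0,1)$ and $0<\tau\le1/6$. There is $\kappa>0$ such that the following holds for sufficiently long Reed–Solomon codes of rate $\rho$, with field and domain given as input. Call $C$* unsafe *if $q\varepsilon_{\rm ca}(C,\delta)\ge2^{n^\kappa}$ throughout $[1-\rho-n^{-\tau},1-\rho)$, and* safe *if it satisfies the bounds of Theorem 1.1(2).*

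1. *Distinguishing unsafe from safe codes is NP-hard under randomized reductions. For $\tau<1/6$, so is approximating $1-\rho-\delta^*_C(n^3/q)$ within a factor smaller than $n^{1/6-\tau}$.*
2. *Unless the polynomial hierarchy collapses, no language in NP contains every safe code and no unsafe code.*
3. *Under the randomized exponential time hypothesis, no polynomial-time algorithm distinguishes $q\varepsilon_{\rm ca}\ge n^{\Omega((\log n)^{1/7})}$ from $q\varepsilon_{\rm mca}\le n(\log n)^{O(1)}$ at radius $1-\rho-(\log n)^{-7}$.*

The domain is a union of blocks whose first power sums satisfy the relations in a lattice $\mathcal L$. A vector of $\mathcal L$ with entries in $\{0,\pm1\}$ gives two locator polynomials with a common prefix, and this yields the unsafe side (Section 3). The main work is to show that the other vectors of $\mathcal L$ do no harm (Theorem 4.1). From a line with many bad slopes we extract a subspace of minimal degree, which turns out to depend rationally on the block polynomials. The edges of its Newton polytope are parallel to vectors of $\mathcal L$, while minimality forces each primitive edge direction to have entries in $\{0,\pm1\}$. If $\mathcal L$ has no such vector, the polytope is a point, and a counting argument finishes the proof. The passage to finite fields imports an arithmetic Nullstellensatz [DKS13] and a count of irreducible polynomials [Hsu96].

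Earlier hardness results for Reed–Solomon codes concern decoding a *given* word [GV05, GGG18, WZ26]; equal-power-sum gadgets appear in [GGG18]. Here the negative instances must be safe for *all* pairs of words. We know of no earlier hardness result for the MCA error or the worst-case list size of a Reed–Solomon code. The known upper bounds do not cover our negative instances. Those for generic or random domains [BGM23, GG25, GGSW26] need independent points, and those for arbitrary domains in large characteristic [Jer26, HKS26] are polynomial at a constant gap from capacity. Goyal, Guruswami, Sun and Wootters [GGSW26, §1.4] point out that it is unknown which evaluation sets are good. Corollary 1.2 shows that, at vanishing gaps, recognizing them is intractable.

Several ideas are borrowed. Locator-prefix lists go back to [JH01], and the deep-point conversion is from [CS25, BCHKS25], in the form used in [Cho26]. Deducing MCA from collinearity of nearby codewords follows [GG25], and taking spans over the rational function field follows [LMS25]. Lemma 4.5 adapts the deformation argument for destabilizing subbundles used in isomonodromy [BHH16, LL24]. The NP-hardness of finding a $\{0,\pm1\}$ kernel vector is due to van Emde Boas [vEB81].

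## 2. Definitions

Let $C=\mathrm{RS}[\mathbb F,D,k]$ consist of the evaluations on $D$ of polynomials of degree less than $k$. Put $n=|D|$ and $\rho=k/n$. Fix words $f_1,f_2\in\mathbb F^D$ and a radius $\delta$.

A *witness* for a slope $\gamma\in\mathbb F$ is a pair $(z,S)$ with $z\in C$, $|S|\ge(1-\delta)n$ and $f_1+\gamma f_2=z$ on $S$. It *fails* if no pair of codewords agrees with $(f_1,f_2)$ on $S$. The slope is *MCA-bad* if it has a failing witness. It is *CA-bad* if it has a witness and no pair of codewords agrees with $(f_1,f_2)$ on any set of size at least $(1-\delta)n$.

The largest numbers of such slopes, over all pairs, are $q\varepsilon_{\rm mca}(C,\delta)$ and $q\varepsilon_{\rm ca}(C,\delta)$ respectively. Thus $\varepsilon_{\rm ca}\le\varepsilon_{\rm mca}$. The threshold is
$$\delta_C^*(\varepsilon^*)=\sup\{\delta\in(0,1-\rho):\varepsilon_{\rm mca}(C,\delta)\le\varepsilon^*\},\qquad \sup\emptyset=0.$$
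An integer vector is *ternary* if it is nonzero and its entries lie in $\{0,\pm1\}$.

**Definition 2.1** (block domains)**.** Let $A$ be an $h\times t$ integer matrix with independent rows and with columns $A_1,\dots,A_t$. Let $e\ge1$, and put
$$\mathcal L=\{\lambda\in\mathbb Z^t:A\lambda=0\},\qquad b=20t^2e,\qquad n=tb.$$
In a field of characteristic $0$ or greater than $n$, choose vectors $w_1,\dots,w_e$ of length $h$, and scalars $v_{B,i}$ for $B\in[t]$ and $e<i\le b$. Let $\Lambda_B$ be the monic polynomial of degree $b$ whose roots have power sums
$$p_i(\Lambda_B)=\langle A_B,w_i\rangle\quad(1\le i\le e),\qquad p_i(\Lambda_B)=v_{B,i}\quad(e<i\le b).\tag{1}$$
Let $D_B$ be its set of roots. If all $n$ roots are distinct, $D=\bigcup_B D_B$ is a *block domain* for $A$.

By Newton's identities, $w$ determines the coefficients of $X^{b-1},\dots,X^{b-e}$ in $\Lambda_B$, and the $v_{B,i}$ freely parametrize the $b-e$ lower coefficients. By (1),
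$$\sum_B\lambda_B\,p_i(\Lambda_B)=0\qquad(\lambda\in\mathcal L,\ 1\le i\le e).\tag{2}$$

The *generic* block domain is obtained by taking the entries of $w$ and $v$ to be indeterminates. It lies in the algebraic closure $\Omega$ of $\mathbb Q(w,v)$. Its $n$ points are distinct, because the constant terms of the $\Lambda_B$ are free.

## 3. The unsafe side

**Lemma 3.1** (deep point)**.** *Let $\delta<1-\rho$. If $\ell(C,\delta)\ge L$ and $q>n+kL^2$, then $q\varepsilon_{\rm ca}(C,\delta)\ge L$.*

*Proof.* Let $P_1,\dots,P_L$ be distinct codewords within distance $\delta$ of a word $U$. Some $\beta\in\mathbb F\setminus D$ makes the values $P_i(\beta)$ distinct. Put $f_1=U/(X-\beta)$ and $f_2=-1/(X-\beta)$. Then $f_1+P_i(\beta)f_2$ agrees with the codeword $(P_i-P_i(\beta))/(X-\beta)$ wherever $U=P_i$. On the other hand, $f_2$ agrees with any codeword on at most $k<(1-\delta)n$ points. So every $P_i(\beta)$ is CA-bad. □

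**Lemma 3.2** (encoding Subset Sum)**.** *From an instance of size $m$ one can compute in polynomial time a matrix $A$ with $O(m)$-bit entries and $t=O_\rho(m^2)$ columns, where $\rho t\in\mathbb Z$, such that:*

1. *If the instance is unsolvable, $\mathcal L$ has no ternary vector.*
2. *If it is solvable, then on every block domain for $A$, with $k=\rho n$, some word agrees with each of $2^m$ codewords on $k+e$ points.*

*Proof.* Let the summands be $\sigma_1,\dots,\sigma_m$ and the target $\sigma$. Let $\mathcal L_0\subset\mathbb Z^{2m+1}$ consist of the integer solutions of
$$y_0+y_i'=2y_i\quad(1\le i\le m),\qquad \sum_{i=1}^m\sigma_iy_i=\sigma y_0.$$
A ternary solution has $y_0\ne0$. After a sign change, $y_0=1$ and all $y_i\in\{0,1\}$. Conversely, a solution of the instance gives a ternary vector. So $\mathcal L_0$ has a ternary vector exactly when the instance is solvable.

Let $t$ be the least integer with $\rho t\in\mathbb Z$ and $\min(\rho,1-\rho)t\ge m(2m+1)+1$. Let $\mathcal L$ be the direct sum of $m$ copies of $\{(\lambda,-\lambda):\lambda\in\mathcal L_0\}$, padded with zero coordinates to length $t$. Take for $A$ its defining equations, with redundant rows removed. Clause (1) follows.

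Now let $\lambda\in\mathcal L_0$ be ternary, with $s\le2m+1$ nonzero entries. In each copy, the positive and negative entries of $(\lambda,-\lambda)$ select two disjoint unions of $s$ blocks. By (2) they have the same first $e$ power sums. Choosing one union in each copy gives $2^m$ sets of size $msb\le k$.

Since $n-k\ge msb+e$, we can enlarge all these sets to size $k+e$ by adding one fixed set of points from unused blocks. The resulting sets $S$ have equal sizes and equal first $e$ power sums. Hence their locators $Q_S=\prod_{x\in S}(X-x)$ differ by polynomials of degree less than $k$. Fix one of them, $Q_{S_0}$. The distinct codewords $Q_{S_0}-Q_S$ agree with $Q_{S_0}$ on $S$. □

## 4. The safe side

**Theorem 4.1** (collinear triples on the generic block domain)**.** *Let $D\subset\Omega$ be the generic block domain, and suppose $\mathcal L$ has no ternary vector. Let $k,g\ge1$ be integers with $a:=k+g\le n$. Put $\eta=g/n$ and $N=\lfloor32/\eta^2\rfloor+1$, and assume*
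$$g\ge2N^2,\qquad e\ge N^2.$$
*Let $f_1,f_2\in\Omega^D$, and let $\gamma_1,\dots,\gamma_N\in\Omega$ be distinct. Suppose each $f_1+\gamma_jf_2$ agrees with some $z_j\in\Omega[X]_{<k}$ on a set $S_j$ of size $a$. Then three of the points $(\gamma_j,z_j)$ are collinear.*

Throughout this section we fix a counterexample. Let $K$ be the algebraic closure of $\mathbb Q(\gamma_1,\dots,\gamma_N)$ in $\Omega$. The slopes may depend on the domain in any way; we use only that $K$ has transcendence degree at most $N$.

Derivations of $\Omega$ act on $\Omega(X)$ with $\partial X=0$. The degree of a rational function means its pole order at infinity. Recall that in characteristic zero the derivations of a field over a subfield form a space whose dimension is the transcendence degree (when finite), and their common constants are the elements algebraic over the subfield.

### 4.1. One block at a time

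Call $x\in D_B$ *typical* if $x$ and the values $\Lambda_{B'}(x)$, $B'\ne B$, are algebraically independent over $K$.

**Lemma 4.2** (few exceptional points)**.** *At most $N$ points of $D$ lie in $K$, and each block has at most $N$ atypical points.*

*Proof.* Choose $b-e$ points in each block. Together with $w$ they determine all the $\Lambda_B$ by interpolation, so they are algebraically independent over $\mathbb Q$. Since $N+1\le b-e$, the first claim follows.

Next take $N+1$ points $x_i\in D_B$. The values $\Lambda_{B'}(x_i)$ are independent affine functions of the free coefficients of the other blocks. So these values and the $x_i$ form $t(N+1)$ algebraically independent elements over $\mathbb Q$. If every $x_i$ were atypical, passing to $K$ would lower their transcendence degree by at least $N+1$, which is impossible. □

Let $K_B$ be the algebraic closure in $\Omega$ of the field generated by $K$, $w$ and all $v_{B',i}$ with $B'\ne B$. The map $\partial\mapsto\partial\Lambda_B$ embeds $\operatorname{Der}(\Omega/K_B)$ into $\Omega[X]_{<b-e}$, with image of dimension at least $b-e-N$. Let $G_B$ be the gcd of this image and $\nu_B$ its largest degree. Counting dimensions gives
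$$\deg G_B\le N,\qquad \nu_B-\deg G_B\ge b-e-N-1\ge b/2.\tag{3}$$

These derivations move $\Lambda_B$ and fix the other block polynomials. Hence $\Lambda_1,\dots,\Lambda_t$ are algebraically independent over $K(X)$. Let $E$ be the algebraic closure of $K(X,\Lambda_1,\dots,\Lambda_t)$ inside $\Omega(X)$. The partial derivatives $\nabla_B=\partial/\partial\Lambda_B$ extend uniquely to commuting derivations of $E$, and
$$\partial f=(\partial\Lambda_B)\,\nabla_Bf\qquad(f\in E,\ \partial\in\operatorname{Der}(\Omega/K_B)).\tag{4}$$
Such a $\partial$ does not raise degrees, and does not lower orders at points of $K_B$. Choosing $\partial\Lambda_B$ of largest degree, or of least order at $\beta$, we obtain
$$\deg\nabla_Bf\le\deg f-\nu_B,\qquad \operatorname{ord}_\beta\nabla_Bf\ge\operatorname{ord}_\beta f-\operatorname{ord}_\beta G_B\quad(\beta\in K_B).\tag{5}$$

**Lemma 4.3** (rationality)**.** $E=K(X,\Lambda_1,\dots,\Lambda_t)$.

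*Proof.* It suffices to treat $f\in E$ integral over $K[X,\Lambda_1,\dots,\Lambda_t]$. Such an $f$ lies in $\Omega[X]$.

At any $\beta\in\Omega$, a derivation $\partial$ preserves regularity and lowers the order by at most one. By (4), $\nabla_B^if$ is therefore regular away from the roots of $G_B$. At such a root its pole has order at most $i(1+\operatorname{ord}_\beta G_B)$. So $G_B^{2i}\nabla_B^if$ is a polynomial. Its degree is at most $\deg f+i(2N-b/2)$, so it vanishes for large $i$.

By Taylor's formula, $f$ is a polynomial in the $\Lambda_B$ whose coefficients are killed by every $\nabla_B$. These coefficients are algebraic over $K(X)$. They lie in $K(X)$, which is algebraically closed in $\Omega(X)$. □

For $P=\sum_\alpha P_\alpha(X)Y^\alpha\in K[X,Y_1,\dots,Y_t]$, put
$$P^*=P(X,\Lambda_1,\dots,\Lambda_t),\qquad \operatorname{wdeg}P=\max_\alpha\,(\deg P_\alpha+b|\alpha|).$$
For vectors of polynomials, degrees are maxima over coordinates.

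**Lemma 4.4** (substitution)**.** *Let $P\in K[X,Y]$ be nonzero.*

1. *$P^*$ has at least $\frac b2\deg_{Y_B}P$ zeros outside $K_B$, counted with multiplicity. If $Y_B\nmid P$, none of its zeros outside $K_B$ lies in $D$.*
2. *$\deg P^*\ge\operatorname{wdeg}P-(e+N+1)\deg_YP$, where $\deg_Y$ is the total degree in $Y$.*
3. *Let $\omega$ be a vector over $K[X,Y]$ whose coordinates have no common factor. The gcd of the coordinates of $\omega^*$ has all its roots in $\bigcap_BK_B$, and has degree at most $N\sum_B\deg_{Y_B}\omega$.*

*Proof.* (1) Put $d=\deg_{Y_B}P$ and $Q=\nabla_B^dP^*$, a nonzero element of $K_B[X]$. By (5), $\deg P^*\ge\deg Q+d\nu_B$, while $P^*$ has at most $\deg Q+d\deg G_B$ zeros in $K_B$. Now apply (3).

A point $x\in D\setminus K_B$ lies in $D_B$, so $P^*(x)$ is the value at $x$ of $(P|_{Y_B=0})^*\in K_B[X]$. If $Y_B\nmid P$, this polynomial is nonzero and cannot vanish at $x$.

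(2) Taylor's formula gives
$$P_\alpha=\sum_{\mu:\ |\alpha+\mu|\le\deg_YP}\frac{(-\Lambda)^\mu\,\nabla^{\alpha+\mu}P^*}{\alpha!\,\mu!}.$$
By (3) and (5), each term has degree at most $\deg P^*-b|\alpha|+(e+N+1)|\alpha+\mu|$.

(3) By Gauss's lemma, the ideal generated by the coordinates of $\omega$ contains a nonzero polynomial free of $Y_B$. So the gcd divides a nonzero element of $K_B[X]$, for every $B$.

Let $\beta$ be a root of the gcd. Since $\omega(\beta,Y)\ne0$, some $\nabla^\alpha\omega^*$ with all $\alpha_B\le\deg_{Y_B}\omega$ is nonzero at $\beta$. By (5), the multiplicity of $\beta$ is at most $\sum_B\alpha_B\operatorname{ord}_\beta G_B$. Sum over $\beta$ and use (3). □

### 4.2. The subspace of low-degree solutions

For $J\subseteq[N]$, let $V_J$ be the quotient of $\Omega^J$ by the span of the vectors $\mathbf 1$ and $\gamma=(\gamma_j)_{j\in J}$. These spaces and the restriction maps between them are defined over $K$. Put $J_x=\{j:x\in S_j\}$ and
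$$M_J=\{\phi\in V_J[X]:\ \phi(x)\text{ restricts to }0\text{ in }V_{J\cap J_x}\text{ for every }x\in D\}.$$
This is a free $\Omega[X]$-module of full rank. We omit the subscript when $J=[N]$. The vector $z=(z_j)$ defines an element of $M$ of degree less than $k$. Since no three of our points are collinear, its image in $V_J[X]$ is nonzero whenever $|J|\ge3$.

Let $F$ be a subspace of $V_J(X)$. Write $\pi(F)$ for its Plücker vector, scaled to have coprime polynomial coordinates. The value of $\pi(F)$ at $x$ defines a subspace of $V_J$. Let $c_x(F)$ be the dimension of the image of that subspace in $V_{J\cap J_x}$.

A basis of $F\cap V_J[X]$ has wedge $\pi(F)$, up to a scalar. Inside this module, $F\cap M_J$ is cut out by $c_x(F)$ independent conditions at each $x$. So the wedge of a basis of $F\cap M_J$ is a scalar multiple of
$$\pi(F)\prod_{x\in D}(X-x)^{c_x(F)},\qquad\text{of degree}\quad c(F):=\deg\pi(F)+\sum_{x\in D}c_x(F).\tag{6}$$

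Choose a reduced basis $\phi_1,\dots,\phi_{N-2}$ of $M$, that is, a basis with linearly independent leading coefficients. Let its degrees be $d_1\le\dots\le d_{N-2}$. Consider the $N-1$ disjoint intervals $(\theta,\theta+N+1]$ with $\theta=k+i(N+1)$ and $0\le i\le N-2$. One of them contains no $d_j$. Fix this $\theta$, and note that $k\le\theta\le k+N^2\le a-g/2$.

From now on, $F$ is the $\Omega(X)$-span of the basis vectors $\phi_1,\dots,\phi_u$ of degree at most $\theta$. Independence of the leading coefficients, and of their wedges, gives two properties.

* **Gap.** Every element of $M$ of degree at most $\theta+N+1$ lies in $F$. In particular $z\in F$, so $u\ge1$.
* **Minimality.** $c(F)=d_1+\dots+d_u\le c(F')$ for every $u$-dimensional $F'\subseteq V(X)$.

For $I\subseteq[N]$ of size $u+2$, let $\Delta_I$ be the minor of $(\mathbf 1,\gamma,\phi_1,\dots,\phi_u)$ on the rows $I$. The corresponding functionals span the dual of $\bigwedge^uV$, and we use them as coordinates.

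At $x\in D$ the rows in $I\cap J_x$ have rank at most two. So $\Delta_I$ vanishes there to order at least $|I\cap J_x|-2$, and these numbers sum to $(u+2)a-2n$. Also $\deg\Delta_I\le u\theta$. A nonzero $\Delta_I$ therefore has at most $2n-ug/2$ zeros outside $D$. In particular,
$$u\le4/\eta,\qquad\text{and each nonzero }\Delta_I\text{ has at most }2n\text{ zeros outside }D.\tag{7}$$

**Lemma 4.5** (dependence on the blocks)**.** *There is a decomposable vector $\omega=\sum_\alpha\omega_\alpha(X)Y^\alpha$ over $K[X,Y]$, with coprime coordinates, such that $\omega^*$ is proportional to $\pi(F)$. Its exponents $\alpha$ lie in one coset of $\mathcal L$, and*
$$\operatorname{wdeg}\omega\le\deg\pi(F)+b/2.\tag{8}$$

*Proof.* *Step 1: derivations that preserve $F$.* Let $r=t-h$ be the rank of $\mathcal L$, and let $T=\operatorname{Der}(\Omega/K)$. Then $\dim T\ge n-er-N$, and $\partial\mapsto(\partial x)_{x\in D}$ embeds $T$ in $\Omega^D$. Put
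$$T_i=\operatorname{span}\{(x^j\partial x)_{x\in D}:\partial\in T,\ 0\le j\le i\}.$$
Differentiate (2). For $\lambda\in\mathcal L$ and $0\le l<e-i$, we find that $T_i$ is orthogonal to the vector equal to $\lambda_Bx^l$ on $D_B$. Thus $\dim T_i\le n-(e-i)r$ for $i\le e$, and
$$\dim T_{N+1}-\dim T_0\le(N+1)r+N.$$
Hence $\dim T_i-\dim T_{i-1}\le r$ for some $1\le i\le N+1$.

It follows that every $\partial_i$ in a subspace of $T$ of codimension at most $r$ can be completed to a derivation of $\Omega(X)$ of the form
$$\mathcal D=\sum_{j=0}^iX^j\partial_j,\qquad \partial_j\in T,\qquad \sum_{j=0}^ix^j\partial_jx=0\quad(x\in D).$$
Comparing leading coefficients shows that these $\mathcal D$ span a subspace of codimension at most $r$ in $\operatorname{Der}(\Omega(X)/K(X))$.

Let $\phi\in M$. Since $\partial_j(\phi(x))=(\partial_j\phi)(x)+\phi'(x)\partial_jx$, we have
$$(\mathcal D\phi)(x)=\sum_jx^j\partial_j(\phi(x)).$$
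The condition imposed at $x$ is defined over $K$, so $\mathcal D\phi\in M$. By the gap property, $\mathcal D\phi_1,\dots,\mathcal D\phi_u\in F$. Therefore $\mathcal D$ kills every ratio $\Delta_I/\Delta_{I'}$.

*Step 2: their constants.* For $\lambda\in\mathcal L$ put $\Lambda^\lambda=\prod_B\Lambda_B^{\lambda_B}$. For $\partial\in T$, equation (2) gives
$$\frac{\partial\Lambda^\lambda}{\Lambda^\lambda}=-\sum_B\lambda_B\sum_{x\in D_B}\frac{\partial x}{X-x}=O(X^{-e-1}).$$
So $\mathcal D\Lambda^\lambda/\Lambda^\lambda$ vanishes at infinity, because $i\le e$. Its residues vanish by the choice of $\mathcal D$, so it is zero.

The $\Lambda^\lambda$ generate a field of transcendence degree $r$ over $K(X)$. The derivations killing that field thus have codimension exactly $r$, and the $\mathcal D$ span them. Hence the ratios $\Delta_I/\Delta_{I'}$ are algebraic over $K(X,\Lambda^\lambda:\lambda\in\mathcal L)$. By Lemma 4.3 they are rational in $X$ and the $\Lambda_B$. Clearing denominators gives $\omega$. It satisfies the Plücker relations because $P\mapsto P^*$ is injective.

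For a row $(\xi_B)$ of $A$, the derivation $\sum_B\xi_BY_B\,\partial/\partial Y_B$ kills every $Y^\lambda$ with $\lambda\in\mathcal L$. It therefore kills all ratios of coordinates of $\omega$, and so multiplies $\omega$ by a rational function. This multiplier is a polynomial by coprimality, and a constant by degree. Thus $A\alpha$ is the same for all exponents $\alpha$ of $\omega$.

*Step 3: degrees.* By (6) and Lemma 4.4(3), every zero of a nonzero $\omega_I^*$ outside $K_B$ is a zero of $\Delta_I$ of at least the same multiplicity. Since $\deg\Delta_I\le Nn$, Lemma 4.4(1) gives $\deg_{Y_B}\omega\le2Nt$. The gcd of the coordinates of $\omega^*$ therefore has degree at most $2N^2t^2$.

Write a nonzero $\omega_I$ as $Y^\mu P$, where no $Y_B$ divides $P$. Lemma 4.4(1) and (7) give $\deg_{Y_B}P\le4t$ for every $B$. So $\deg_YP\le4t^2$, and Lemma 4.4(2) yields
$$\deg\omega_I^*\ge\operatorname{wdeg}\omega_I-4t^2(e+N+1).$$
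Altogether,
$$\operatorname{wdeg}\omega-\deg\pi(F)\le4t^2(e+N+1)+2N^2t^2\le10t^2e=b/2.\qquad\square$$

### 4.3. The Newton polytope is a point

For a subspace $U\subseteq V$, let $W_d(U)\subseteq\bigwedge^uV$ be the span of the wedges having at least $u-d$ factors in $U$. A nonzero decomposable vector lies in $W_d(U)$ exactly when its subspace has image of dimension at most $d$ in $V/U$. We keep this notation after a change of scalars.

**Lemma 4.6** (one dimension per order)**.** *Let $\psi(s)=\sum_i\psi_is^i$ be a decomposable polynomial vector with $0\ne\psi_0\in W_d(U)$. Then $\psi_i\in W_{d+i}(U)$ for all $i$.*

*Proof.* Since $\psi_0\ne0$, we can write $\psi=y_1(s)\wedge\dots\wedge y_u(s)$ with power series $y_l$. After a constant change of basis, $y_l(0)\in U$ for $l>d$. Each wedge contributing to $s^i$ uses a nonconstant term from at most $i$ factors. So at least $u-d-i$ of its factors lie in $U$. □

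**Proposition 4.7** (rigidity)**.** *The subspace $F$ is defined over $K(X)$.*

*Proof.* It suffices to show that $\omega$ has only one exponent. Otherwise the convex hull of its exponents has an edge $[\alpha,\alpha']$. Write $\alpha'-\alpha=j\chi$, with $j\ge1$ and $\chi\in\mathbb Z^t$ primitive. By Lemma 4.5, $\chi\in\mathcal L$, so $\chi$ is not ternary. After exchanging the endpoints if necessary, $\chi_{B_0}\ge2$ for some $B_0$.

Initial forms of a decomposable vector satisfy the Plücker relations. So both $\omega_{\alpha'}$ and
$$\psi(s)=\sum_{i=0}^j\omega_{\alpha+i\chi}\,s^i$$
are decomposable. Let $F'\subseteq V(X)$ be the subspace defined by $\omega_{\alpha'}$. We show that $c(F')<c(F)$.

Let $x\in D_B$ be typical, and let $U_x$ be the kernel of $V\to V_{J_x}$. By coprimality, $\omega|_{Y_B=0}\ne0$. The substitution $X\mapsto x$, $Y_{B'}\mapsto\Lambda_{B'}(x)$ for $B'\ne B$ is a field embedding over $K$, and it sends this vector to $\omega^*(x)$. Hence
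$$\omega|_{Y_B=0}\in W_{c_x(F)}(U_x).$$
Apply Lemma 4.6 in the variable $Y_B$, and compare coefficients in the other variables. For every exponent $\mu$ we get
$$\omega_\mu\in W_{c_x(F)+\mu_B}(U_x).\tag{9}$$
In particular $c_x(F')\le c_x(F)+\alpha'_B$.

On the block $B_0$ there is a better bound. Use (9) with $\mu=\alpha$, and then apply Lemma 4.6 to $\psi$. For typical $x\in D_{B_0}$ this gives
$$c_x(F')\le c_x(F)+\alpha_{B_0}+j\le c_x(F)+\alpha'_{B_0}-1.$$

At the at most $tN$ atypical points, use $c_x(F')\le u\le N-2$. Summing over $D$ and applying (8),
$$c(F')\le\deg\omega_{\alpha'}+b|\alpha'|+\sum_xc_x(F)-b+tN^2\le c(F)-\frac b2+tN^2.$$
Since $tN^2\le b/20$, this contradicts minimality. □

### 4.4. Counting

*Proof of Theorem 4.1.* For $J\subseteq[N]$, let $F_J$ be the image of $F$ in $V_J(X)$, and put $u(J)=\dim F_J$. Since $z\in F$, the equality $u(J)=0$ forces $|J|\le2$.

By Proposition 4.7, $F_J$ is defined over $K(X)$. For $x\notin K$, evaluation at $x$ embeds $K(X)$ in $\Omega$, so $c_x(F_J)=u(J\cap J_x)$. Moreover $F_J$ is spanned by elements of $M_J$ of degree at most $\theta$. By (6),
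$$\sum_{x\in D\setminus K}u(J\cap J_x)\le c(F_J)\le\theta\,u(J).$$

Choose $J$ with $u(J)\ge1$ maximizing $\zeta=|J|/u(J)$. Then $|J'|\le\zeta u(J')+2$ for every $J'\subseteq[N]$. Using Lemma 4.2,
$$|J|(a-N)\le\sum_{x\in D\setminus K}|J\cap J_x|\le|J|\theta+2n.$$
Since $a-N-\theta\ge g/4$, we get $\zeta\le|J|\le8/\eta$. With (7), this gives $N\le\zeta u\le32/\eta^2$, contradicting the definition of $N$. □

## 5. Proof of Theorem 1.1

We use the two imported results in the following weak forms.

* **Parametric arithmetic Nullstellensatz** [DKS13]. Suppose polynomials in $\mathbb Z[\mathbf t,\mathbf x]$ have no common zero $\mathbf x$ over $\overline{\mathbb Q(\mathbf t)}$. Suppose their number, their degrees, their coefficient bit lengths and the number of variables are at most $H$, where $H\ge2$. Then their ideal contains a nonzero element of $\mathbb Z[\mathbf t]$ whose degree and coefficient bit lengths are at most $2^{H^{O(1)}}$.
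* **Prescribed coefficients** [Hsu96]. For $e<b$, the number of monic irreducible polynomials of degree $b$ over $\mathbb F_p$ with prescribed coefficients of $X^{b-1},\dots,X^{b-e}$ is $p^{b-e}/b+O(p^{b/2})$. The implied constant is absolute.

*Parameters.* Take $A$ from Lemma 3.2, and put $e=\lceil n_0/(20t^3)\rceil$. For $c$ large enough,
$$e\ge2^{64}t^6,\qquad n=20t^3e\in[n_0,2n_0],\qquad \frac en\ge\frac1{cm^6}.$$
Put $k=\rho n$. For every integer $g$ with $n^{5/6}\le g\le n-k$ we have $N\le33n^{1/3}$. Both inequalities $g\ge2N^2$ and $e\ge N^2$ then hold.

*Specialization.* Label the $n$ roots by $[n]$. The event that two specified roots coincide is expressed by (1) and one more equation. This system has no solution over $\Omega$.

If the instance is unsolvable, we also consider one system for each admissible $g$ and each choice of $S_1,\dots,S_N\subseteq[n]$ of size $k+g$. Its unknowns are the roots, the slopes, the values of $f_1,f_2$ and the coefficients of the $z_j$. It consists of (1), the agreement equations, and the requirements that the slopes be distinct and no three points be collinear. Each requirement says that a vector $y$ of polynomials in the unknowns is nonzero, and we write it as $\langle y,y'\rangle=1$ with new unknowns $y'$. By Theorem 4.1, these systems have no solution over $\Omega$ either.

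There are $2^{n^{O(1)}}$ systems, each with $H=n^{O(1)}$. Apply the Nullstellensatz to each and multiply the results. We obtain a nonzero $R\in\mathbb Z[w,v]$ whose degree and coefficient bit lengths are at most $2^{n^{c_1}}$, for a constant integer $c_1$. Whenever $R(w,v)\ne0$ in $\mathbb F_p$, none of the systems has a solution over $\overline{\mathbb F}_p$. The algorithm never computes $R$.

*The algorithm.* Choose a uniformly random prime $p$ with $n^{c_1+2}$ bits, and choose $w$ uniformly over $\mathbb F_p$. For each $B$, resample the $v_{B,i}\in\mathbb F_p$ until $\Lambda_B$ is irreducible. Since $e\le b/20$, each trial succeeds with probability at least $1/(2b)$. Put $\mathbb F=\mathbb F_p[X]/(\Lambda_1)$. Every $\Lambda_B$ splits in this field, and randomized root finding computes $D$. If two roots coincide, restart.

At most $2^{n^{c_1}}$ primes divide a fixed nonzero coefficient of $R$. For any other prime, the distribution of $(w,v)$ has density at most $(2b)^t\le4^n$ relative to the uniform one. By Schwartz–Zippel, $R(w,v)=0$ then has probability at most $4^n2^{n^{c_1}}/p$. So $R(w,v)\ne0$ on the first attempt with probability at least $0.99$, and the expected running time is polynomial.

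*Clause (1).* Every output is a block domain. Lemma 3.2 gives $\ell(C,\delta)\ge2^m$ for $\delta\ge1-\rho-e/n$, and Lemma 3.1 gives the bound on $\varepsilon_{\rm ca}$.

*Clause (2).* Assume $R(w,v)\ne0$, and put $g=\lceil\eta n\rceil$, so that $N\le33/\eta^2$. Fix a pair with $L$ MCA-bad slopes; we may assume $L\ge N$. Choose a failing witness $(z_\gamma,S_\gamma)$ for each. Any $N$ of the points $(\gamma,z_\gamma)$ contain a collinear triple. So there are at least $\binom L3/\binom N3$ collinear triples.

A line $\gamma\mapsto P_1+\gamma P_2$ of codewords contains at most $n$ of the points. Indeed, if $z_\gamma$ lies on it, failure gives $x\in S_\gamma$ with $(f_1-P_1,f_2-P_2)(x)\ne(0,0)$. The equation $(f_1-P_1)(x)+\gamma(f_2-P_2)(x)=0$ then determines $\gamma$ from $x$.

There are therefore at most $\frac n3\binom L2$ collinear triples, and
$$L\le2+n\binom N3\le\frac{6000\,n}{\eta^6}.$$
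A longer list would contradict this bound by Lemma 3.1, since $\varepsilon_{\rm ca}\le\varepsilon_{\rm mca}$. □

*Proof of Corollary 1.2.* Padding with zero summands puts any Subset Sum instance in our form, with $m$ as large as needed.

(1) Take $n_0=m^d$ for an integer $d\ge7/\tau$, and put $\kappa=1/(d+1)$. Solvable instances give unsafe codes. Unsolvable ones give safe codes with probability at least $0.99$. The quantity $1-\rho-\delta_C^*(n^3/q)$ is at least $n^{-\tau}$ for unsafe codes and at most $n^{-1/6}$ for safe ones.

(2) Given such a language, Arthur runs the reduction and Merlin supplies a certificate for its output. This puts the complement of Subset Sum in AM, which collapses the hierarchy [BHZ87].

(3) By sparsification [IPZ01] and the standard reduction from 3-SAT, the hypothesis excludes randomized time $2^{o(m)}$ for instances of size $m$. Take $n_0=\lceil2^{m^{7/8}}\rceil$. Then $m=\Theta((\log n)^{8/7})$, so $1/(cm^6)\ge(\log n)^{-7}$ for large $m$. Apply Theorem 1.1 with $\eta=(\log n)^{-7}$. □

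## 6. Barriers and what remains

*Remark 6.1* (the gap must vanish). In characteristic greater than $n$, every Reed–Solomon code of fixed rate has only $n^{O(1)}$ CA-bad slopes at a constant gap from capacity [Jer26, HKS26]. So in large characteristic our separation between polynomial and superpolynomial counts cannot be moved to a constant gap. Under the randomized exponential time hypothesis, Corollary 1.2(3) comes within a polylogarithmic factor of one.

*Remark 6.2* (scope). The theorem rules out complete certificate systems for general evaluation sets, at targets of the form $n^{O(1)}/q$. It does not rule out certificates that use the structure of a multiplicative coset. It also says nothing about the fixed target $2^{-128}$ with $q<2^{256}$.

**Problem 6.3** (prime fields)**.** Prove Theorem 1.1 over prime fields. Our proof passes to an extension only to split the block polynomials. A natural route is to sample, efficiently and nearly uniformly, completely split polynomials with prescribed first power sums.

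**Problem 6.4** (constant gaps)**.** Decide whether $\delta_C^*(\varepsilon^*)$, with $C$ and $\varepsilon^*$ given as input, is hard to approximate within an additive constant.
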